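# SHARP ACCURACY LIMITS FOR TWO SPECTRAL PRP CONJUGATE GRADIENT METHODS WITH FLOATING-POINT DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral PRP directions of Liu (MSPRP) and of Wan, Yang and Wang (SPRP) coincide in exact arithmetic. We show that rounding separates them. Let the direction, but not the iterate or the line search, be computed in binary round-to-nearest arithmetic with small unit roundoff $u$, unlimited exponent and left-to-right summation. For a Lipschitz gradient, arbitrary Wolfe steps, fixed dimension $n\ge8$, and Liu's condition on consecutive gradients at every iteration, the worst-case attainable normalized gradient norm is $\Theta(u^{1/4})$ for MSPRP and $\Theta(u^{1/6})$ for SPRP. A margin of a suitable multiple of $u$ in Liu's condition improves the first order to $\Theta(u^{1/2})$ and leaves the second unchanged. One example is an infinite run that keeps sufficient descent while its gradients stay away from zero. Its construction also applies to the hybrid method of Gilbert and Nocedal.

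AMS Mathematics Subject Classification: 65K05, 65G50, 90C30.

Key words and phrases: Spectral PRP method, Wolfe line search, Global convergence, Rounding errors, Lower bounds.

## 1. Introduction

We ask how much of the convergence theory of a spectral PRP method survives the rounding of its search direction. The problem is to minimize $f:\mathbb R^n\to\mathbb R$. With $g_k=\nabla f(x_k)$ and $y_{k-1}=g_k-g_{k-1}$, the iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=\beta_kd_{k-1}-\theta_kg_k, \tag{1}$$

where $\beta_k$ is the PRP scalar

$$\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}. \tag{2}$$

The MSPRP method of Liu [1], whose direction also appears in Cheng [3], takes

$$\theta_k=1+\beta_k\cdot\frac{g_k^Td_{k-1}}{\|g_k\|^2}. \tag{3}$$

The SPRP method of Wan, Yang and Wang [2] takes

$$\theta_k=\frac{d_{k-1}^Ty_{k-1}}{\|g_{k-1}\|^2}-\frac{(d_{k-1}^Tg_k)(g_k^Tg_{k-1})}{\|g_k\|^2\|g_{k-1}\|^2}. \tag{4}$$

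Liu showed that (3) gives $g_k^Td_k=-\|g_k\|^2$. He then proved $\liminf\|g_k\|=0$ for Wolfe steps, a Lipschitz gradient and a bounded level set, provided that eventually

$$0<g_k^Tg_{k-1}\le2\|g_k\|^2. \tag{5}$$

In Table 1 of [1] the two methods have identical iteration and evaluation counts on eleven of the fourteen instances. In fact they are the same method in exact arithmetic (Remark 2.1). Any advantage of one formula over the other must therefore come from rounding.

The earlier limits on theorems of this kind concern exact arithmetic. Powell [4] showed that the PRP method can fail, and further counterexamples are given in [5, 6]. Gilbert and Nocedal [7] proved convergence for $\theta_k=1$ and $|\beta_k|\le\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$, under strong Wolfe steps with $\sigma<1/2$. Their *hybrid method* clips $\beta_k^{PRP}$ to this range, and (5) implies that no clipping is needed.

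For the linear conjugate gradient method, equivalent recurrences are known to behave differently in finite precision [8, 9], and Sinha [10] gives examples in which every rounding is computed. We are not aware of sharp bounds of this kind for nonlinear methods.

Let $L$ be the Lipschitz constant of $\nabla f$ and let $\Delta=f(x_1)-\inf f$. We determine the worst case of $\inf_k\|g_k\|/\sqrt{L\Delta}$ over objectives and Wolfe steps. In the arithmetic of Section 2, for fixed $n\ge8$ and small $u$, it is as follows. Here $C_0$ depends only on $n$.

| Condition at every iteration | MSPRP | SPRP |
|---|---|---|
| (5) | $\Theta(u^{1/4})$ | $\Theta(u^{1/6})$ |
| (5) with margin $\eta$ as in (10), $C_0u\le\eta\le u^{2/3}$ | $\Theta(u/\sqrt\eta)$ | $\Theta(u^{1/6})$ |

Thus Liu's formula is the more accurate one in the worst case, although his convergence theorem fails at every sufficiently high finite precision.

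The lower bounds use actual rounding to nearest, with no freedom to choose the errors. Their gradients are exactly representable and their steps satisfy the strong Wolfe conditions. As in [4], we construct the run before the objective. We then obtain the objective from Whitney's extension theorem, as Mascarenhas [11] did.

Section 2 describes the rounded algorithm. Section 3 proves the upper bounds, and Section 4 constructs the examples.

## 2. The rounded algorithm and the sufficient descent property

Let $\mathbb F=\{m2^e:m,e\in\mathbb Z,\ |m|<2^p\}$ and $u=2^{-p}$. Let $\mathrm{fl}$ round to the nearest element of $\mathbb F$, with ties to even. This map is odd and monotone, commutes with multiplication by powers of two, and satisfies $|\mathrm{fl}(z)-z|\le u|z|$. If $E$ is a power of two, the spacing of $\mathbb F$ in $[E,2E]$ is $2uE$.

Fix $0<\delta<\sigma<1$.

**Algorithm 2.1.**

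Step 1: Given $x_1$, set $d_1=-\mathrm{fl}(g_1)$ and $k=1$.

Step 2: If $g_k^Td_k\ge0$, stop. Otherwise choose $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{6}$$

Nothing in this step is rounded.

Step 3: Increase $k$ by one, and stop if $g_k=0$.

Step 4: Evaluate (2), then (3) or (4), then $d_k$ in (1), from $\mathrm{fl}(g_k)$, $\mathrm{fl}(g_{k-1})$ and $d_{k-1}$. Round every operation. Sum inner products, including squared norms, from left to right. Go to Step 2.

A *run* is continued for ever or until it stops. A step is *strong Wolfe* if also $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$. The rounded hybrid method uses $\theta_k=1$ and clips the computed PRP scalar by the computed FR scalar.

From now on $\beta_k,\theta_k,d_k$ are computed values, while $\beta_k^{PRP}$ and the following quantities are exact:

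$$G_k=\|g_k\|,\qquad c_k=-\frac{g_k^Td_k}{G_k^2},\qquad t_k=\frac{\|d_k\|}{G_k^2},\qquad \rho_k=\frac{g_k^Ty_{k-1}}{G_k^2}.$$

Put $\chi_k=c_{k-1}$ for SPRP and $\chi_k=1$ for the other two methods.

We always take $u$ sufficiently small. The symbols $O$, $o$ and $\asymp$ refer to $u\to0$. They are uniform in $k$ and $\eta$, and constants depend only on $n,\delta,\sigma$.

**Theorem 2.1.** *There is $\omega=C(n)u$ such that, for MSPRP and SPRP and $k\ge2$,*

$$d_k=-\chi_kg_k+\beta_k^{PRP}\Big(I-\frac{g_kg_k^T}{G_k^2}\Big)d_{k-1}+r_k, \tag{7}$$

$$|c_k-\chi_k|\le\frac{\|r_k\|}{G_k}\le\omega\big(1+(G_k+G_{k-1})t_{k-1}\big). \tag{8}$$

*Proof.* We have $d_{k-1}^Ty_{k-1}=d_{k-1}^Tg_k+c_{k-1}G_{k-1}^2$. Hence the exact value of (4) is

$$c_{k-1}+\rho_k\frac{g_k^Td_{k-1}}{G_{k-1}^2}=c_{k-1}+\beta_k^{PRP}\frac{g_k^Td_{k-1}}{G_k^2}. \tag{9}$$

So an exact evaluation of Step 4 gives (7) with $r_k=0$ for either method.

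The exact values of (2), and of (3) or (4), are bounded in modulus by

$$G_k(G_k+G_{k-1})/G_{k-1}^2\qquad\text{and}\qquad 1+2(G_k+G_{k-1})t_{k-1},$$

respectively. A computed inner product $v^Tw$ has error $O(u)\|v\|\|w\|$ [12, Chapter 3]. The computed $y_{k-1}$ has error $O(u)(G_k+G_{k-1})$, and the denominators have relative error $O(u)$. Thus the errors in $\beta_k$ and $\theta_k$ are $O(u)$ times the displayed bounds.

Forming $d_k$ adds an error $O(u)(|\beta_k|\|d_{k-1}\|+|\theta_k|G_k)$. This proves the bound on $r_k$. The first inequality in (8) follows on multiplying (7) by $g_k^T$. □

**Remark 2.1.** Without rounding, induction gives $c_k=1$, so the two methods coincide. With rounding, MSPRP aims at $c_k=1$ afresh in each iteration, whereas SPRP inherits the error in $c_{k-1}$.

## 3. Global convergence up to a limiting accuracy

**Assumption (3.1).** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, the level set $\{f\le f(x_1)\}$ is bounded, and $\Delta=f(x_1)-\inf f>0$.

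**Assumption (3.2), with margin $\eta\ge0$.** For every index $k\ge2$ of the run,

$$\eta G_k(G_k+G_{k-1})<g_k^Tg_{k-1}\le2G_k^2-\eta G_k(G_k+G_{k-1}). \tag{10}$$

For $\eta=0$ this is (5). Let $A_M(\eta)$ and $A_S(\eta)$ be the suprema of $\inf_kG_k/\sqrt{L\Delta}$ over all objectives and all runs of MSPRP and SPRP, respectively, that satisfy both assumptions.

In this section the arithmetic enters only through (7), (8) and $\|d_1+g_1\|\le uG_1$. These relations, (6) and (10) are preserved when $x$ and $f$ are rescaled and $d_k$ is rescaled like $g_k$. We therefore take $L=\Delta=1$. Then $G_k\le\sqrt2$, and the decreases $\Delta_j=f(x_j)-f(x_{j+1})$ have sum at most $1$.

**Lemma 3.1.** *If $c_j\ge1/2$, then*

$$\frac{1-\sigma}{2}\le t_j\|y_j\|\le\frac2\delta\,t_j^2\Delta_j. \tag{11}$$

*Proof.* The second condition in (6) gives $\|y_j\|\|d_j\|\ge(1-\sigma)c_jG_j^2$. The first gives $\Delta_j\ge\delta c_j\|x_{j+1}-x_j\|/t_j\ge\delta c_j\|y_j\|/t_j$. □

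**Theorem 3.2.** *In every fixed dimension:*

(a) $A_M(0)=O(u^{1/4})$;

(b) $A_S(\eta)=O(u^{1/6})$ *for all* $\eta\ge0$;

(c) $A_M(\eta)=O(u/\sqrt\eta)$ *for* $8\omega\le\eta\le1/2$.

*Proof.* Suppose that $G_k\ge\varepsilon$ throughout a run, where $\varepsilon$ is a sufficiently large multiple of the claimed order. For a suitable $T$ we prove by induction that

$$t_k\le T,\qquad |c_k-1|\le\tfrac12. \tag{12}$$

Then the run never stops, and (11) bounds every $\Delta_j$ below by a positive constant. This is a contradiction.

Our choices satisfy $T\ge2/\varepsilon$, so (12) holds for $k=1$. Assume it for all indices below $k$. The first two terms on the right of (7) are orthogonal, so

$$t_k\le\sqrt{\chi_k^2\varepsilon^{-2}+\rho_k^2t_{k-1}^2}+\frac{\omega}{G_k}\big(1+(G_k+G_{k-1})t_{k-1}\big). \tag{13}$$

Here $|\chi_k|\le3/2$, and $|\rho_k|\le1$ by (10).

For (a) and (b) take $T=34/(\delta\varepsilon^3)$. If $\|y_{k-1}\|\le G_k/4$, then $|\rho_k|\le1/4$ and $G_{k-1}\le5G_k/4$. Hence

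$$t_k\le2/\varepsilon+t_{k-1}/2\le\max\{4/\varepsilon,\ t_{k-1}\}.$$

Otherwise $G_k+G_{k-1}\le9\|y_{k-1}\|$, and (11) gives $1/t_{k-1}\le8\Delta_{k-1}/(\delta\varepsilon)$. Using (11) also for the last term of (13), we get

$$t_k\le t_{k-1}+\frac{9}{8\varepsilon^2t_{k-1}}+\frac{CuT^2}{\varepsilon}\Delta_{k-1}\le t_{k-1}+\Big(\frac9{\delta\varepsilon^3}+\frac{CuT^2}{\varepsilon}\Big)\Delta_{k-1}.$$

These estimates hold at all earlier indices as well. Therefore

$$t_k\le\frac4\varepsilon+\frac9{\delta\varepsilon^3}+\frac{CuT^2}\varepsilon\le\frac T2+\frac{CuT^2}{\varepsilon}\le T,$$

because $uT/\varepsilon=O(u/\varepsilon^4)$ is small. For MSPRP, (8) gives $|c_k-1|\le\omega(1+3T)\le1/2$. This proves (a).

For SPRP put $Y_j=1+t_j\|y_j\|$ and $\tau_j=\|d_j\|/G_j$. By (11), $\sum_{j<k}Y_j=O(T^2)$. For $j<k$, (7) and (8) give

$$\|r_{j+1}\|/G_{j+1}\le\omega(Y_j+2\tau_j),\qquad \tau_{j+1}\le2Y_j+\tau_j/2.$$

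Since $\tau_1\le2$, it follows that $\sum_{j<k}\tau_j=O(T^2)$. Summing (8) now gives $|c_k-1|=O(uT^2)=O(u/\varepsilon^6)$, which is at most $1/2$. This proves (b).

For (c) take $T=2/(\varepsilon\sqrt\eta)$ and put $\eta_k=\eta(1+G_{k-1}/G_k)$. By (10), $|\rho_k|\le1-\eta_k$. Since $\omega\le\eta/8$, (13) gives

$$t_k\le T\sqrt{\eta_k/4+1-\eta_k}+\eta_kT/4\le T.$$

Again $|c_k-1|\le\omega(1+3T)\le1/2$. □

## 4. Examples attaining the bounds

We work in $\mathbb R^8$, with standard basis $e_1,\dots,e_8$. For larger $n$, append zeros to all vectors. Write $\pi(x)$ for the third coordinate of $x$, and put $D_k=\pi(d_k)$.

The computed directions depend only on the gradients. We may therefore choose $g_k\in\mathbb F^8$ after seeing $d_{k-1}$, and supply the iterates and the objective afterwards.

**Lemma 4.1.** *Let $(x_k,f_k,g_k)$ be a bounded family such that, for some $A\ge1$ and all $i,l$,*

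$$\|g_i-g_l\|\le A\|x_i-x_l\|,\qquad |f_l-f_i-g_i^T(x_l-x_i)|\le A\|x_i-x_l\|^2. \tag{14}$$

*Then there is a coercive $f$ with $f(x_k)=f_k$, $\nabla f(x_k)=g_k$, $L=O(A)$ and $\inf f\ge\inf f_k-\sup G_k^2$.*

*Proof.* The Whitney–Glaeser theorem (see [13]) states that data satisfying (14) are interpolated by a function $F$ whose gradient is $O(A)$-Lipschitz.

Let $h(x)$ be the distance from $x$ to the closure $X$ of $\{x_k\}$. By [14, Chapter VI, Theorem 2], there is $\varrho\asymp h$, smooth off $X$, with $\nabla\varrho=O(1)$ and $\nabla^2\varrho=O(1/h)$. The constants depend only on $n$. Thus $\nabla(\varrho^2)=O(h)$ everywhere and $\nabla^2(\varrho^2)=O(1)$ off $X$. It follows that $\varrho^2$ has an $O(1)$-Lipschitz gradient and vanishes to first order on $X$.

Expanding $F$ at the points $x_k$ gives $F\ge\inf f_k-\sup G_k^2-O(A)h^2$. Take $f=F+CA\varrho^2$ with $C$ large. □

**Lemma 4.2.** *Let $g_1,\dots,g_N\in\mathbb F^8$ have norms at least $1/2$. Suppose that for $k<N$*

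$$D_k>0,\quad g_k^Td_k<0,\quad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\quad \ell_k:=|g_k^Td_k|/D_k=O(1).$$

*Then these gradients arise from strong Wolfe steps on a coercive objective with*

$$L=O(1),\qquad \Delta\le\max_kG_k^2+\sum_{k<N}(G_k+G_{k+1})\ell_k.$$

*Proof.* Put $x_1=0$, $f_1=0$, $\alpha_k=(G_k+G_{k+1})/D_k$ and

$$x_{k+1}=x_k+\alpha_kd_k,\qquad f_{k+1}=f_k+\delta\alpha_kg_k^Td_k. \tag{15}$$

For $i<l$ we have $\|x_l-x_i\|\ge\pi(x_l-x_i)\ge G_i+G_l\ge1$ and $|f_l-f_i|=O(\pi(x_l-x_i))$. So (14) holds with $A=O(1)$, and Lemma 4.1 applies. □

All three examples begin by making the direction much longer than the gradient.

**Lemma 4.3.** *Let $u\le\lambda\le u^{2/3}$ for MSPRP or the hybrid method, and let $\lambda=u^{2/3}$ for SPRP. There is a power of two $B\asymp\lambda^{-1/2}$ with the following property. Let $R\ge1$ be a power of two and let $\nu,b\in\mathbb F$, where*

$$R=O(u^{-1/6}),\qquad \nu\ge3\lambda R,\qquad R\nu=o(1),\qquad b=1+o(1).$$

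*Then there are $K=O(1/\lambda)$ and $g_1,\dots,g_K\in\mathbb F^8$ satisfying (10) with margin $\lambda$ such that:*

(i) *For $k<K$, $G_k=1+o(1)$, $g_{k+1}^Td_k=o(1)$ and $D_k\asymp\sqrt k$.*

(ii) *For $k\le K$, $|c_k-1|\le1/50$. For MSPRP and the hybrid method, $c_k=1+o(1)$.*

(iii) *$g_K/R=\nu e_6+be_7$ and $d_K/R=(D,D,D,z_4,z_5,z_6,z_7,0)$, where*

$$D=(\tfrac32+o(1))RB,\qquad z_4,z_5=O(R\lambda^{-1/4}),\qquad z_6=O(R),\qquad |z_7|\le2.$$

*Proof.* Put $e=(e_1+e_2+e_3)/\sqrt3$ and $V=\mathrm{span}\{e,e_4,e_5\}$. Rounding preserves $V$. Start with $g_1=-(e_1+e_2+e_3+e_4)/2$. Choose a unit vector $v_k\in V$ orthogonal to $g_{k-1}$ and $d_{k-1}$, with $e^Tv_k\le0$, and set

$$g_k=\mathrm{fl}(v_k+4\lambda g_{k-1}). \tag{16}$$

Then $G_k=1+O(u)$ and $2.5\lambda\le g_k^Tg_{k-1}\le6\lambda$. This gives (10).

We claim that, for a small constant $c\in(0,1)$ and all $k\le c/\lambda$,

$$|c_k-1|\le0.01,\qquad 0.9k\le\|d_k\|^2\le1.1k. \tag{17}$$

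Assume this below $k$. Then $g_k^Td_{k-1}=O(\lambda+u\sqrt k)$, and the PRP and FR scalars, exact or computed, are $1+O(\lambda)$. Theorem 2.1, or (1) directly for the hybrid method, gives

$$d_k=d_{k-1}-\chi_kv_k+O(\lambda\sqrt k),\qquad \|d_k\|^2=\|d_{k-1}\|^2+\chi_k^2+O(\lambda k). \tag{18}$$

For SPRP, (8) gives $|c_k-1|=O(uk^{3/2})=O(c^{3/2})$. For the other methods, $c_k=1+O(\lambda+u\sqrt k)$. These constants do not depend on $c$, so (17) follows for small $c$.

Next we show that $\psi_k=\|d_k\|-e^Td_k$ is bounded. For $k\ge3$, (16) and (18) show that the unit vectors $v_k$, $v_{k-1}$ and $d_{k-2}/\|d_{k-2}\|$ have mutual inner products $O(\lambda)$. Let $\phi$ be the angle between $e$ and $d_{k-2}$. Since $\dim V=3$,

$$|e^Tv_k|+|e^Tv_{k-1}|\ge\sin\phi-O(\lambda).$$

By (18), there is a constant $C_1\ge1$ with

$$\psi_k\le\psi_{k-2}+C_1/\sqrt k-0.99\sin\phi.$$

The bound $\psi_j\le2C_1$ holds for $j=1,2$. Whenever it holds, $e^Td_j$ is positive and of order $\sqrt j$. This is clear if $\|d_j\|\ge4C_1$. Otherwise $j$ is bounded, and (18) gives $e^Td_j\ge\sqrt3/2-o(1)$.

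So if $\psi_{k-2}\le2C_1$, then $\phi$ is acute and $\sin\phi\ge1-\cos\phi=\psi_{k-2}/\|d_{k-2}\|$. Consequently

$$\psi_k\le\psi_{k-2}+(C_1-\psi_{k-2}/2)/\sqrt k\le2C_1.$$

It follows that $D_k\asymp\sqrt k$, and that coordinates 4 and 5 of $d_k$ are $O(k^{1/4})$.

Since $D_k$ changes by $O(1)$ per step, there are a power of two $B\asymp\lambda^{-1/2}$ and an index $K-2\le c/\lambda$ with $D_{K-2}=\frac32B+O(1)$. Apply (16) once more with $v_{K-1}=e_6$. The one-step estimates above remain valid.

Finally put $g_K=R(\nu e_6+be_7)$. Then $g_K^Tg_{K-1}=R\nu$, which gives (10), and $g_K^Td_{K-1}=O(R\nu)=o(1)$. Since $uR\lambda^{-1/2}=o(1)$, Theorem 2.1 or (1) gives

$$d_K/R=R(1+o(1))d_{K-1}-\chi_Ke_7+o(1),\qquad c_K=\chi_K+o(1).$$

The first three coordinates have undergone identical operations, and the eighth is still zero. This proves the lemma. □

For $k\ge K$ we describe $g_k$ and $d_k$ after division by $R$. This does not affect the rounding, and we restore the factor $R$ when constructing $f$. Put $E=RB$.

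Each further gradient is specified by a vector $h_k\in\mathbb F^8$ with $\pi(h_k)=0$ and a real number $\xi_k$:

$$g_k=h_k+\mu_ke_3,\qquad \mu_k=\mathrm{fl}\Big(\frac{\xi_k-h_k^Td_{k-1}}{D_{k-1}}\Big). \tag{19}$$

We set $\mu_K=0$. By construction,

$$|g_k^Td_{k-1}-\xi_k|\le u\,|\xi_k-h_k^Td_{k-1}|. \tag{20}$$

**Theorem 4.4.** *For MSPRP, and also for the hybrid method, there are a coercive objective satisfying Assumption (3.1) and an infinite run with strong Wolfe steps such that (5) holds for all $k\ge2$ and*

$$g_k^Td_k=-(1+o(1))\|g_k\|^2,\qquad \|g_k\|\ge c\,u^{1/4}\sqrt{L\Delta}\qquad\text{for all }k,$$

*where $c>0$ is a constant.*

*Proof.* Put $a=\mathrm{fl}(\sqrt u)$. Apply Lemma 4.3 with $\lambda=u$, $\nu=a/8$ and $b=1$. Choose $R=O(1)$ so that $E\ge2^{10}u^{-1/2}$.

*The gradients.* Use (19) with $\xi_k=0$. For $k=K+7m+j$, the moduli of coordinates 6, 7 and 8 of $h_k$ are given in row $j$ of Table 1. Coordinates 4 and 5 have modulus $a/64$, and the others vanish.

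Table 1: A cycle in which rounding lengthens the direction

| $j$ | coord. 6 | coord. 7 | coord. 8 | computed $G_k^2$ | $\beta_k$ |
|---|---|---|---|---|---|
| 1 | $a/8$ | $1/2$ | $0$ | $1/4$ | $-1/4$ |
| 2 | $a/8$ | $0$ | $1-2u$ | $1-4u$ | $4(1-4u)$ |
| 3 | $a$ | $1-2u$ | $0$ | $1-3u$ | $1+2u$ |
| 4 | $a/8$ | $0$ | $1-u$ | $1-2u$ | $1+2u$ |
| 5 | $a$ | $1-u$ | $0$ | $1-u$ | $1+2u$ |
| 6 | $a/8$ | $0$ | $1$ | $1$ | $1+2u$ |
| 7 | $a/8$ | $1$ | $0$ | $1$ | $1$ |

Each coordinate keeps one sign during a *block* of seven steps. For coordinates 4, 5 and 6 a block consists of rows $1,\dots,7$. For coordinates 7 and 8 it consists of rows $2,\dots,7,1$. At $k=K+1$, coordinate 7 is positive. The other signs are chosen below.

We maintain the following bounds by induction:

- $|D_k|\ge E/4$;
- coordinates 4, 5 and 6 of $d_k$ are $O(u^{-1/4})$;
- coordinates 7 and 8 of $d_k$ have modulus at most $12$.

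At the next index they give $|h_k^Td_{k-1}|\le13$, and hence $|\mu_k|\le\sqrt u/16$.

*The scalars.* Coordinates 3, 4 and 5 together contribute less than $u/100$ in modulus to each of $g_k^Tg_k$, $g_k^Tg_{k-1}$ and $g_k^Ty_{k-1}$. In rows 2 to 7, therefore,

$$0<a^2/64-u/100\le g_k^Tg_{k-1}=O(u).$$

In row 1, $g_k^Tg_{k-1}$ is positive and

$$g_k^Tg_{k-1}-2G_k^2\le-a^2/64+u/100<0.$$

Thus (5) holds.

Consider the computed sums $g_k^Tg_k$ and $g_k^Ty_{k-1}$. After six coordinates, each partial sum lies within $u/4$ of $u$ in rows 3 and 5, and has modulus less than $u/8$ in the other rows. Only one nonzero product remains to be added. We have $\mathrm{fl}((1-2u)^2)=1-4u$ and $\mathrm{fl}((1-u)^2)=1-2u$. Both sums therefore equal the tabulated value of $G_k^2$, except that the second is $-1/4$ in row 1. Likewise the computed $G_K^2$ is $1$.

In rows 3 to 6 the quotient (2), before its final rounding, is $1+u/(1-iu)$ for some $i\in\{1,2,3,4\}$. It lies just above the midpoint of $1$ and $1+2u$, so it rounds to $1+2u$. The other quotients are exact. This proves the last column. It also shows that $|\beta_k|$ equals the computed FR scalar, so the hybrid method does not clip.

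All terms of $g_k^Td_{k-1}$ are bounded. By (20), its exact and computed values are $O(u)$. Hence $\theta_k=1+O(u)$. Estimating the errors in (1) coordinate by coordinate also gives $c_k=1+O(u)$.

*Coordinates 4 to 8.* Over a block with sign $s=\pm1$, such a coordinate $z$ of the direction becomes

$$-z+sw+O(u)(|z|+|w|),$$

where $w=-10a/64,\ -10a/64,\ -3a,\ 1/4,\ 3/4$, respectively. The error term is $o(|w|)$. Choose $s$ so that $swz\ge0$. Then the new modulus is at most $\max\{|z|,2|w|\}$.

Coordinates 4, 5 and 6 thus remain $O(u^{-1/4})$. Coordinates 7 and 8 have modulus at most $2$ at $k=K+1$ and at the ends of their blocks, and at most $12$ inside them.

*Growth of $D_k$.* The term $\mathrm{fl}(\theta_k\mu_k)$ has modulus at most $\sqrt u/8$. This is less than half the distance from $\mathrm{fl}(\beta_kD_{k-1})$ to either neighbour in $\mathbb F$. Therefore $D_k=\mathrm{fl}(\beta_kD_{k-1})$, and the first three coordinates of $d_k$ stay equal.

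Let $z\in\mathbb F\cap[1,2)$. Then $\mathrm{fl}((1+2u)z)\ge z+2u$. If $z\ne2-2u$, the product is below $2$ and its rounding error is at most $u$. The relative gain is then at least

$$u\max\{2/z,\ 2-1/z\}\ge4u/3.$$

If the significand $2-2u$ occurs in one of rows 3 to 6, that row gains at least $u$. The other three significands then differ from it and lie within $O(u)$ of $1$ or $2$, so each gains at least $(3/2-o(1))u$.

In either case, rows 1 to 7 multiply $|D_k|$ by at least

$$(1-4u)(1-u)(1+16u/3)\ge1+u/4.$$

This completes the induction.

*The iterates.* Now write $k=K+14m+j$ with $1\le j\le14$, and put $\kappa=(1+u/4)^{-1}$. Then $D_k<0$ for $j\le7$, $D_k>0$ for $j\ge8$, and

$$1/|D_k|=O(\sqrt u\,\kappa^{2m}). \tag{21}$$

Let $\iota_k\in\{0,\dots,31\}$ encode the five signs used in $h_k$, and put

$$(b_1,\dots,b_{14})=(0,2,4,6,8,10,12,13,11,9,7,5,3,1).$$

Choose $m_0$ with $\sum_{m\ge m_0}\kappa^m\le1/2$. Put $Q_0=500$. Let $Q_{m+1}-Q_m$ equal $500$ for $m<m_0$ and $\kappa^m$ for $m\ge m_0$.

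Place $x_1,\dots,x_K$ as in Lemma 4.2. Continue by (15), choosing the steps so that

$$\pi(x_k)=\pi(x_K)+Q_m-32b_j-\iota_k.$$

The increments of $\pi(x_k)$ are bounded and have the sign of $D_k$. So $\alpha_k>0$, and the strong Wolfe inequalities hold for these data.

By (21), a step in period $m$ lowers $f_k$ by $O(\sqrt u\,\kappa^{2m})$ and changes coordinates 4 to 8 of $x_k$ by $O(\kappa^{2m})$. The first three coordinates of $x_k$ are equal and bounded. Hence the iterates are bounded, and the total decrease is

$$O\Big(\sum_{k<K}k^{-1/2}+\sqrt u\sum_{m\ge0}\kappa^{2m}\Big)=O(u^{-1/2}). \tag{22}$$

The decrease from period $m_0$ onward is $O(1)$.

*The objective.* Call two indices *similar* if both have $m\ge m_0$ and they have the same $j$ and the same $\iota$. If distinct indices $i,l$ are not similar, then

$$|\pi(x_i-x_l)|\ge\tfrac12,\qquad |f_i-f_l|=O(1+|\pi(x_i-x_l)|).$$

Since the gradients are $O(1)$, (14) holds for this pair with $A=O(1)$.

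Suppose that $i,l$ are similar and lie in periods $m<m'$. Put $r=\|x_i-x_l\|$. Then $r\ge\sum_{t=m}^{m'-1}\kappa^t$, so

$$\kappa^m\le r,\qquad \sum_{t=m}^{m'}\kappa^{2t}\le2r^2.$$

We have $h_i=h_l$, and $\mu_i,\mu_l=O(r)$ by (21). Summing over the intervening steps shows that $f_i-f_l$ and $h_i^T(x_i-x_l)$ are $O(r^2)$. So (14) holds for both orderings of the pair, again with $A=O(1)$.

Lemma 4.1 and (22) give an objective with $L=O(1)$ and $\Delta=O(u^{-1/2})$. Since $G_k\ge1/2$, the theorem follows. □

**Theorem 4.5.** *For SPRP there are a coercive objective satisfying Assumption (3.1) and a run of $O(u^{-2/3})$ strong Wolfe steps that satisfies (10) with margin $u^{2/3}$ and ends with $g_N^Td_N>0$. All its gradients satisfy $\|g_k\|\ge c\,u^{1/6}\sqrt{L\Delta}$, where $c>0$ is a constant.*

*Proof.* Let $\nu\asymp u^{3/10}$ be a power of two, and put $b=1-\nu^2/2\in\mathbb F$. Apply Lemma 4.3 with $\lambda=u^{2/3}$. Choose $R\asymp u^{-1/6}$ so that $2^{10}\le E\sqrt u<2^{11}$. Put $q=2uE\asymp\sqrt u$, and note that $\nu^2=o(q)$ and $\nu^4=o(u)$.

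We alternate two kinds of step in (19), beginning with kind I:

$$\text{I:}\quad h_k=\gamma(e_1-e_2)+\nu e_6,\quad \gamma=\pm1,\quad 0\le\xi_k<2q;$$

$$\text{II:}\quad h_k=\nu e_6\pm be_7,\quad \xi_k=0.$$

We begin a new pair as long as the current $c_k$ exceeds $4q/\sigma$.

Write $z_i$ for the coordinates of the current direction, and put $w=z_1-z_2$. At the start of each pair we maintain

$$z_1,z_2,z_3=(\tfrac32+o(1))E,\qquad |w|,|z_7|\le2,\qquad \nu z_6=o(1),\qquad c_k\le1.02. \tag{23}$$

Choose $\gamma$ so that $\gamma w\ge0$, and in kind II choose the sign of $z_7$.

*Kind I.* By (23), $|\mu_k|\le|\gamma|\sqrt u/16$. The preceding gradient has $|\mu_{k-1}|\le\sqrt u/16$, as checked below. Since $\mathrm{fl}(b^2)=1-\nu^2$, its computed squared norm is $1$. The computed $g_k^Ty_{k-1}$ is $2\gamma^2$. Hence $\beta_k=2\gamma^2$ exactly.

In $d_{k-1}^Ty_{k-1}$ and $d_{k-1}^Tg_k$, the first two terms sum exactly to $\gamma w$, and the remaining terms are bounded. These inner products therefore have error $O(u)$. Also $g_k^Tg_{k-1}=O(\nu^2)$. By (4) and (20),

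$$\theta_k=c_{k-1}+\xi_k+o(q).$$

The numbers $\beta_kz_1$ and $\beta_kz_2$ lie in $\mathbb F$, and the spacing near them is $2\gamma^2q$. Let $[\theta_k]$ be the multiple of $2|\gamma|q$ nearest to $\theta_k$; our choices will exclude ties. The first two coordinates of $d_k$ are exactly

$$\beta_kz_1-\gamma[\theta_k],\qquad \beta_kz_2+\gamma[\theta_k].$$

Rounding in coordinates 3 and 6 changes $g_k^Td_k$ by only $O(u)$. Thus $g_k^Td_k=2\gamma^2(\xi_k-[\theta_k])+o(q)$, and

$$c_k=[\theta_k]-\xi_k+o(q). \tag{24}$$

Choose $\xi_k$ so that $c_{k-1}+\xi_k\equiv q/2\pmod{2q}$. Then

$$c_k=c_{k-1}-q/2+o(q),\qquad 3q\le[\theta_k]\le1.1.$$

After this step $|w|,|z_7|\le4$.

*Kind II.* Here (19) gives $|\mu_k|\le\sqrt u/16$, and $\beta_k=\frac12+O(\nu^2)$. The first two terms of $d_{k-1}^Ty_{k-1}$ again have an exact bounded sum, so the inner products have error $O(u)$. Consequently both $\theta_k$ and $c_k$ equal $c_{k-1}+O(u)$.

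*Verification of (23).* Each pair lowers $c_k$ by $q/2+o(q)$, so there are $O(1/q)$ pairs. A pair multiplies $z_1+z_2$ and $z_3$ by factors $1+O(\nu^2)$. The accumulated factors are $1+o(1)$.

A pair changes $w$ to $w-\gamma[\theta]$, with $[\theta]$ taken from its first step, up to an error of at most $q+o(q)$. It changes $z_7$ to $z_7\mp\theta+o(q)$, where $\theta\in[3q,1.1]$ is taken from its second step. Our choice of signs therefore preserves $|w|,|z_7|\le2$.

Finally, a pair changes $z_6$ to $(1+O(\nu^2))z_6+O(\nu)$. Hence $\nu z_6=O(\nu R+\nu^2/q)=o(1)$ throughout.

*The last step.* When the pairs end, $3q/\sigma\le c_{N-1}\le4q/\sigma$. Take one more step of kind I, now with $\xi_N=q$ and with $\gamma$ a fixed power of two that is at least $8/\sigma$. The derivation of (24) is unchanged. Since $0<\theta_N<\gamma q$, we have $[\theta_N]=0$. Thus

$$c_N=-q+o(q)<0.$$

For $K<k\le N$ we have $|g_k^Td_{k-1}|\le2q+O(u)$ and $c_{k-1}\ge3q/\sigma$, which gives the strong curvature condition. Also $g_k^Tg_{k-1}=\nu^2+O(u)$ and $G_k\asymp1$, which gives (10) because $u^{2/3}=o(\nu^2)$.

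Restore the factor $R$. For $K\le k<N$ we have $\ell_k=O(1/B)$. Lemma 4.2 yields $L=O(1)$ and

$$\Delta=O\big(R^2+\lambda^{-1/2}+R/(qB)\big)=O(u^{-1/3}).$$

Since $G_k\ge1/2$, the theorem follows. □

**Theorem 4.6.** *Let $u\le\eta\le u^{2/3}$. For MSPRP there are a coercive objective satisfying Assumption (3.1) and a run with strong Wolfe steps that satisfies (10) with margin $\eta$ and ends with $g_N^Td_N>0$. All its gradients satisfy $\|g_k\|\ge c\,u\eta^{-1/2}\sqrt{L\Delta}$, where $c>0$ is a constant.*

*Proof.* Apply Lemma 4.3 with $\lambda=\eta$, $R\asymp u^{-1/6}$, $\nu\asymp u^{3/10}$ and $b=1$. Put $\gamma=4/(uE)$, a power of two, and $\zeta=\mathrm{fl}(3\eta\gamma^2)$. Then

$$\gamma\asymp u^{-5/6}\eta^{1/2}\to\infty,\qquad \zeta=o(\gamma),\qquad \zeta=O(u^{-1/3}).$$

Take $N=K+1$, and use (19) with

$$h_N=\gamma(e_1-e_2)+\zeta e_7,\qquad \xi_N=\sigma/2.$$

Then $\mu_N=o(1)$, $G_N^2=(2+o(1))\gamma^2$ and $g_N^Tg_K=\zeta$. So (10) holds.

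The first two terms of $g_N^Td_K$ cancel exactly, and its exact and computed values are $\sigma/2+o(1)$. This gives the strong curvature condition, together with

$$\beta_N=(2+o(1))\gamma^2,\qquad 0<\theta_N<2.$$

The first two coordinates of $\mathrm{fl}(\beta_Nd_K)$ have a common value $(3+o(1))\gamma^2E$. The spacing there is $4u\gamma^2E=16\gamma$, so the terms $\pm\gamma\theta_N$ are lost in rounding. Only coordinates 3 and 7 make a net contribution to $g_N^Td_N$, and

$$g_N^Td_N=\beta_N(\sigma/2+o(1))-O(\mu_N^2+\zeta^2)=(\sigma+o(1))\gamma^2>0.$$

After the factor $R$ is restored, the largest gradient has norm of order $R\gamma\asymp\sqrt\eta/u$. Lemma 4.2 gives $L=O(1)$ and $\Delta=O(\eta/u^2)$, while $G_k\ge1/2$. □

Combining Theorem 3.2 with Theorems 4.4–4.6 gives the table in Section 1.

**Corollary 4.7.** *For fixed $n\ge8$, fixed $0<\delta<\sigma<1$ and all sufficiently small $u=2^{-p}$,*

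$$A_M(0)\asymp u^{1/4},\qquad A_M(\eta)\asymp\frac u{\sqrt\eta}\quad(8\omega\le\eta\le u^{2/3}),\qquad A_S(\eta)\asymp u^{1/6}\quad(0\le\eta\le u^{2/3}).$$

**Remark 4.1.** These are asymptotic worst-case statements. The objectives depend on the precision, and the Wolfe steps are selected by the construction, as the theorem in [1] permits. A restart on loss of sufficient descent would interrupt the runs of Theorems 4.5 and 4.6. It would never be triggered in Theorem 4.4, where $c_k=1+o(1)$ uniformly in $k$.
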